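# Geometric Inference for Measures up to the Cost of a Cut

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be an unknown $k$-dimensional submanifold of $\mathbb R^d$ with reach $\tau$. The distance to a measure recovers the homotopy type of $K$ when a fraction of order $\tau^k$ of the data is corrupted, or under a Wasserstein perturbation of order $\tau^{1+k/2}$. We show that if the intrinsic geometry of $K$ stays bounded, the true thresholds are $\tau$ and $\tau^{3/2}$, in every dimension $k$. Below these thresholds, a linear program recovers the geodesic distance with bounded distortion, and its output determines $K$ up to homeomorphism, even if $K$ is not smooth. Under curvature bounds it yields a manifold diffeomorphic and almost isometric to $K$. The exponents are sharp in a strong sense: at noise of this order, any two closed smooth manifolds of the same dimension can be made indistinguishable.

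**Key-words:** reconstruction, outliers, Wasserstein distance, geodesic distance, linear programming

## 1 Introduction

Geometric inference seeks the topology and geometry of an unknown shape from points sampled near it. Real samples have gaps, and they contain points that belong nowhere. A basic question is how much corruption of this kind can be tolerated when nothing is assumed about its structure. The known answers deteriorate quickly with the dimension of the shape, because they require the data to be correct near every point. This paper determines what can be inferred when the data are wrong in many places.

### 1.1 Inference using distance functions to measures

The offsets of a point cloud recover the homotopy type of a compact set $K$ when the Hausdorff noise is small compared with a feature size $\tau$, such as the reach [22, 8]. Chazal, Cohen-Steiner and Mérigot [9] extended this theory to outliers, using the distance function $\mathrm d_{\nu,m_0}$ to a measure $\nu$. Suppose that $K$ carries a probability measure $\mu$ giving mass at least $at^k$ to small balls of radius $t$. With the best choice of $m_0$, their Corollary 4.11 recovers the homotopy type of $K$ from $\nu$ when

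$$\mathrm W_2(\mu,\nu)\leqslant c\,\tau\,(a\tau^k)^{1/2}.\tag{1}$$

They end by asking whether *homeomorphic* reconstruction can also be made robust to outliers.

The right-hand side of (1) is the cost of emptying one ball of radius about $\tau$. Once such a ball is empty, $\mathrm d_{\nu,m_0}$ is no longer uniformly close to the distance to $K$, whatever $m_0$ is. The same limit appears for later robust filtrations [6, 4, 28]: to resolve the scale $\tau$ against arbitrary outliers, their guarantees need the corrupted mass to be $O(a\tau^k)$. Other results assume that the outliers are sparse or uniformly distributed [7, 2, 19].

Intrinsic methods have a similar weakness. Isomap [27] estimates geodesic distances by shortest paths in a neighborhood graph, and one short-circuit between two sheets of $K$ ruins the estimate [3]. Proposed remedies include a heuristic that discards vertices carrying many shortest paths [13], pruning by Ollivier–Ricci curvature [25], and a path metric weighted by the distance to a measure [26]. The robustness of an individual homology class has been related to minimum cuts in [24]. To our knowledge, no earlier reconstruction guarantee against arbitrary perturbations goes beyond the order of (1).

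### 1.2 Contributions

A shape has two scales. The *extrinsic* scale $\tau$ is the one below which Euclidean and geodesic distances are comparable. The *intrinsic* scale $\rho\geqslant\tau$ is the one below which geodesic balls look Euclidean. For a smooth submanifold one can always take both comparable to the reach. For thin, folded or rolled shapes, $\rho$ is much larger than $\tau$.

We prove that the threshold for inference is

$$\mathrm W_2(\mu,\nu)\asymp\tau\,(a\tau\rho^{k-1})^{1/2},\qquad\text{or a fraction }\asymp a\tau\rho^{k-1}\text{ of outliers.}\tag{2}$$

This is the cost of cutting $K$ along a hypersurface of size $\rho$. The tolerated mass is $(\rho/\tau)^{k-1}$ times larger than in (1). For instance, fix a closed Riemannian manifold and embed it with reach $\tau$, distorting lengths by a bounded factor. Then $a$ and $\rho$ are constants, and the comparison is as follows.

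| | outlier fraction | $\mathrm W_2$ noise | what is determined |
|---|---|---|---|
| distance to a measure [9] | $\tau^k$ | $\tau^{1+k/2}$ | homotopy type |
| this paper (sharp) | $\tau$ | $\tau^{3/2}$ | homeomorphism type |

Below the threshold (2), we compute in polynomial time a finite metric space that approximates the geodesic distance of $K$ (Theorem 3.2). It determines $K$ up to homeomorphism (Theorem 4.2), and its Rips complexes give the homology of $K$. Under curvature bounds, it yields an explicit manifold diffeomorphic and almost isometric to $K$ (Theorem 4.4). This answers the question of [9], with an abstract manifold as output. No constant depends on the ambient dimension or on the volume of $K$.

The threshold is sharp in $a$, $\tau$ and $\rho$ simultaneously (Proposition 5.1). At noise of this order, any two closed smooth $k$-manifolds can be confused (Theorem 5.3). Without curvature bounds, an exotic sphere can be confused with the standard one already at the order of (1). Thus Theorem 4.2 cannot be strengthened to diffeomorphism.

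The method puts tolls on the vertices of the neighborhood graph, so as to maximize the sum of pairwise distances minus a price for the tolls. Short-circuits have little capacity, so blocking them is cheap. True geodesics come in large families, so lengthening them is expensive.

Programs of this type are classical in network interdiction [17] and as duals of multicommodity flows [20]. Our averaging over segments follows the segment inequality of Cheeger and Colding [11]. The passage from metric to topology adapts known arguments [12, 18, 23] and uses the theorem of [16].

## 2 Background: Shapes and perturbations

### 2.1 Shapes with two scales

For a compact set $K\subset\mathbb R^d$, let $g(x,y)\in[0,\infty]$ be the infimum of the lengths of paths from $x$ to $y$ in $K$. Thus $\|x-y\|\leqslant g(x,y)$. We write $B_g$ for open geodesic balls, $B$ and $\overline B$ for Euclidean balls, and $\omega_k$ for the volume of the unit ball of $\mathbb R^k$.

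**Definition 2.1.** Let $L\geqslant1$ and $0<\tau\leqslant\rho$. A non-empty compact set $K\subset\mathbb R^d$ is a *$(k,L,\tau,\rho)$-shape* if:

- **(A)** $g(x,y)\leqslant L\|x-y\|$ for all $x,y\in K$ with $\|x-y\|\leqslant\tau$;
- **(B)** for every $z\in K$ there is a map $\varphi_z:B(0,\rho)\subset\mathbb R^k\to K$ with $\varphi_z(0)=z$, whose image contains $B_g(z,\rho)$, and such that
$$|u-u'|\leqslant g(\varphi_z(u),\varphi_z(u'))\leqslant L|u-u'|.$$

A shape is a closed topological $k$-manifold, possibly disconnected and non-smooth. For $t\leqslant\rho$ we have $B_g(z,t)\subset\varphi_z(B(0,t))\subset B_g(z,Lt)$.

If $K$ has reach at least $\tau$, then $g(x,y)\leqslant2\tau\arcsin(\|x-y\|/2\tau)$ whenever $\|x-y\|<2\tau$ [5], so (A) holds with $L=\pi/3$. Condition (B) is intrinsic. For example, the surface of a round plate of thickness $2\tau$ satisfies it with an absolute constant $L$ and with $\rho$ comparable to the radius of the plate.

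### 2.2 Perturbations of a measure

A probability measure $\mu$ on $K$ is *$a$-standard* if $\mu(\overline B(x,t))\geqslant at^k$ for all $x\in K$ and $t\leqslant\tau$. No upper bound is assumed.

**Definition 2.2.** Let $0<c\leqslant1$. A probability measure $\nu$ on $\mathbb R^d$ is a *$c$-perturbation* of $\mu$ if some transport plan from $\mu$ to $\nu$ moves a mass at most $c\,a\tau\rho^{k-1}$ farther than $c\tau$.

An adversary may therefore move everything by $c\tau$, and relocate a fraction $c\,a\tau\rho^{k-1}$ of the mass anywhere. By Markov's inequality, $\nu$ is a $c$-perturbation of $\mu$ whenever

$$\mathrm W_2(\mu,\nu)\leqslant c^2\,\tau\,(a\tau\rho^{k-1})^{1/2}.\tag{3}$$

All our upper and lower bounds hold for $\mathrm W_p$, $p\geqslant 1$, with the exponent $1/2$ replaced by $1/p$.

## 3 Geodesic distance from a probability measure

Throughout the paper we put $R=\rho/(10L)$. Our goal in this section is the following kind of approximation.

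**Definition 3.1.** A finite metric space $(Q,D)$ is a *$\theta$-model* of the shape $K$ if there is a map $\pi:Q\to K$ such that every point of $K$ is within geodesic distance $\theta\rho$ of $\pi(Q)$ and, for all $q,q'\in Q$,

$$\min\big(g(\pi q,\pi q')/L,\ R\big)-\theta\rho\ \leqslant\ D(q,q')\ \leqslant\ L\,g(\pi q,\pi q')+\theta\rho.$$

### 3.1 Definition

We rescale so that $\rho=1$. Given $\theta\in(0,1)$, set

$$\eta=\frac{\theta}{300L^3},\qquad h=\eta\tau,\qquad r=\eta h,\qquad s=\frac r{20},$$

$$m=\frac{as^k}{2^{k+2}},\qquad N=\frac12\Big(\frac{\eta}{8L^2r}\Big)^k,\qquad\lambda=\frac1{\kappa\,r^{k+1}}.$$

The constant $\kappa=\kappa(k,L,\theta)\in(0,1)$ will be chosen small. The construction uses only $\nu$ and these numbers.

**Landmarks.** Call $y\in\operatorname{supp}\nu$ *heavy* if $\nu(\overline B(y,4s))\geqslant m$. This is essentially a sublevel condition on the pseudo-distance $\delta_{\nu,m}$ of [9]. Let $P$ be a maximal set of heavy points with mutual distances greater than $r$. It has at most $1/m$ elements. Join two landmarks by an edge if their distance is at most $h$.

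**Tolls.** Given $v:P\to[0,\infty)$, give the edge $pp'$ the length $\|p-p'\|+v(p)+v(p')$. Let $D_v$ be the minimum of $R$ and the resulting shortest path distance. It is a metric on $P$, non-decreasing in $v$. Write $v(A)=\sum_{p\in A}v(p)$, and choose $w$ maximizing

$$\mathcal D(v)-\lambda\,v(P),\qquad\text{where }\ \mathcal D(v)=\sum_{p,p'\in P}D_v(p,p').\tag{4}$$

A maximizer exists since $\mathcal D$ is continuous and bounded. Put $D=D_w$.

**Pruning.** Let $Q$ be the set of those $q\in P$ for which at least $N/2$ landmarks $p$ satisfy $D(q,p)\leqslant12L\eta$.

Problem (4) is a linear program. Introduce variables $X_{pp'}\leqslant R$ with $X_{pp}=0$, and require $X_{pp''}\leqslant X_{pp'}+\|p'-p''\|+v(p')+v(p'')$ for every oriented edge $p'p''$. For fixed $v$, the pointwise largest solution is $D_v$. Hence, if $\nu$ is carried by $n$ points, $(Q,D)$ is computed in time polynomial in $n$ and $d$.

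**Theorem 3.2 (Stability of the geodesic distance).** *For all $k$, $L$ and $\theta$ there are $\kappa,c>0$ with the following property. Let $\mu$ be an $a$-standard measure on a $(k,L,\tau,\rho)$-shape $K$, and let $\nu$ be a $c$-perturbation of $\mu$. Then $(Q,D)$ is a $\theta$-model of $K$.*

The proof occupies the rest of this section. The letter $C$ denotes constants depending on $k,L,\theta$, but not on $\kappa$. Put

$$b=\kappa^2r^{1-k}.$$

Note that $mr^{1-k}$ is a constant multiple of $a\tau$. So, once $\kappa$ is fixed, we can choose $c$ such that the transport plan moves a mass at most $mb/2$ farther than $s$. We call this mass *displaced*. The only other property of $\mu$ that we use is

$$\mu(\overline B(x,s))\geqslant2m\qquad\text{for all }x\in K.\tag{5}$$

### 3.2 Counting the errors

A landmark $p$ is *good* if its distance to $K$ is at most $5s=r/4$, and *bad* otherwise. For good $p$, fix a nearest point $\bar p\in K$. We write $g(p,p')$ for $g(\bar p,\bar p')$, and set

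$$G(z,t)=\{p\text{ good}\ ;\ g(z,\bar p)<t\}.$$

The set $H$ of *holes* consists of the points $x\in K$ with no good landmark in $\overline B(x,2r)$.

**Lemma 3.3.** *There are at most $b$ bad landmarks, and $H$ is covered by at most $b$ closed Euclidean balls of radius $2r$.*

*Proof.* The balls $\overline B(p,4s)$, $p\in P$, are disjoint, and each receives a mass at least $m$. If $p$ is bad, all of this mass is displaced. So there are at most $b/2$ bad landmarks.

Call $x\in K$ *damaged* if a displaced mass at least $m$ starts in $\overline B(x,s)$. A set of damaged points with mutual distances greater than $2s$ has at most $b/2$ elements. Hence at most $b/2$ balls of radius $2s$ cover the damaged points.

If $x$ is not damaged, (5) gives $\nu(\overline B(x,2s))\geqslant m$. This ball then contains a heavy point, so some landmark lies within $r+2s\leqslant2r$ of $x$. If $x\in H$, that landmark is bad. Thus the undamaged holes are covered by the balls of radius $2r$ around the bad landmarks. □

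The regime (1) corresponds to $b<1$, in which there are no errors at all. Here $b$ is of order $(\rho/\tau)^{k-1}$.

For $x\in K\setminus H$, let $\sigma(x)$ be the nearest good landmark, with ties broken by a fixed order. By (A),

$$g\big(x,\overline{\sigma(x)}\big)\leqslant9Lr/4\leqslant\eta/2.\tag{6}$$

By (A) and (B), the preimage under $\varphi_z$ of a Euclidean ball of radius $2r$ has diameter at most $4Lr$. Therefore, for every $z\in K$ and every good $p$,

$$\operatorname{vol}\varphi_z^{-1}(\sigma^{-1}(p))\leqslant\omega_k(4Lr)^k,\qquad\operatorname{vol}\varphi_z^{-1}(H)\leqslant b\,\omega_k(4Lr)^k.\tag{7}$$

**Lemma 3.4.** *If $\kappa$ is small enough, then $|G(z,1/2)|\leqslant Cr^{-k}$ and $|G(z,\eta)|\geqslant N$ for all $z\in K$.*

*Proof.* The points $\bar p$ are more than $r/2$ apart, so their preimages under $\varphi_z$ are more than $r/(2L)$ apart. This gives the first bound.

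By (7), $\operatorname{vol}\varphi_z^{-1}(H)\leqslant C\kappa^2$. For small $\kappa$, at least half of $B(0,\eta/2L)$ is thus mapped outside $H$. By (6), $\sigma\circ\varphi_z$ sends this part into $G(z,\eta)$. By (7), it takes at least $\frac12(\eta/2L)^k(4Lr)^{-k}=N$ values there. □

**Lemma 3.5.** *If $p$ and $p'$ are joined by a path of good landmarks of Euclidean length $\ell\leqslant1$, then $g(p,p')\leqslant L(\ell+\eta)$.*

*Proof.* Split the path greedily into at most $\ell/h+1$ pieces of length at most $2h$. For a piece of length $\ell_i$, the projections of its endpoints are at Euclidean distance at most $\ell_i+r/2\leqslant\tau$. Applying (A) and summing gives

$$g(p,p')\leqslant L\big(\ell+(\ell/h+1)r/2\big)\leqslant L(\ell+\eta).\qquad\square$$

### 3.3 Properties of the optimal tolls

Call a pair $(p,p')$ of good landmarks

- *short* if $D(p,p')<\min(g(p,p')/L,R)-2\eta$;
- *long* if $D(p,p')>Lg(p,p')+11\eta$.

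Both relations are symmetric. We show that both are rare. We do not claim that $w$ identifies the bad landmarks. Instead we compare it with

$$w^+=w+R\,\mathbf 1_{\rm bad}.$$

Observe that if $v\geqslant R$ on the bad landmarks, a non-trivial path of $v$-length less than $R$ visits only good landmarks.

**Proposition 3.6.** *The total number of short pairs is at most $C\kappa r^{-2k}$.*

*Proof.* By the observation and Lemma 3.5, $D_{w^+}\geqslant\min(g/L,R)-\eta$ on good pairs. So $D_{w^+}-D$, which is non-negative everywhere, exceeds $\eta$ on each short pair. On the other hand, the optimality of $w$ gives

$$\mathcal D(w^+)-\mathcal D(w)\leqslant\lambda Rb\leqslant\kappa r^{-2k}.\qquad\square$$

The next estimate shows that the tolls cannot accumulate anywhere on $K$. It is local, which is why the volume of $K$ does not enter our constants.

**Proposition 3.7.** *For every $z\in K$, $\ w(G(z,3/10))\leqslant C\kappa r^{1-k}$.*

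*Proof.* Let $G=G(z,3/10)$. Let $w'$ vanish on $G$ and equal $w^+$ elsewhere.

Suppose that $D_{w'}(p,p')<D_{w^+}(p,p')$. A shortest path from $p$ to $p'$ for $w'$ then has length less than $R$, so all its vertices are good. It must also visit $G$. By Lemma 3.5, and since $L(R+\eta)\leqslant1/5$, both $p$ and $p'$ lie in $G(z,1/2)$. By Lemma 3.4 there are at most $Cr^{-2k}$ such pairs. Hence

$$\mathcal D(w)\leqslant\mathcal D(w^+)\leqslant\mathcal D(w')+Cr^{-2k}.$$

We also have $w'(P)\leqslant w(P)+Rb-w(G)$. The optimality of $w$ now gives

$$\lambda\big(w(G)-Rb\big)\leqslant\lambda\big(w(P)-w'(P)\big)\leqslant\mathcal D(w)-\mathcal D(w')\leqslant Cr^{-2k}.$$

Thus $w(G)\leqslant Rb+C\kappa r^{1-k}$, and $Rb\leqslant\kappa r^{1-k}$. □

A wall across a ball of radius $R$ needs about $r^{1-k}$ landmarks. The tolls and the holes together amount to a small fraction of such a wall, so most segments are barely affected by them.

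**Proposition 3.8.** *For every $z\in K$, the number of long pairs $(p,p')$ with $p\in G(z,R)$ is at most $C\kappa r^{-2k}$.*

*Proof.* Since $D\leqslant R$, a long pair has $g(p,p')<R$. So both landmarks lie in $G(z,2R)$.

Write $\varphi=\varphi_z$ and $\Omega=B(0,5R/2)$. For $u\in\Omega$, let $f(u)=1$ if $\varphi(u)\in H$, and $f(u)=w(\sigma(\varphi(u)))$ otherwise. As $\varphi(\Omega)\subset B_g(z,1/4)$, the landmarks involved lie in $G(z,3/10)$ by (6). By (7) and Proposition 3.7,

$$\int_\Omega f\leqslant Cr^k\big(b+w(G(z,3/10))\big)\leqslant C\kappa r.$$

Let $J=\lceil1/h\rceil\leqslant2/h$. For $u,u'\in\Omega$, put

$$u_j=\Big(1-\frac jJ\Big)u+\frac jJ\,u',\qquad S(u,u')=\sum_{j=0}^Jf(u_j).$$

In each $u_j$, one of the two variables has a coefficient at least $1/2$. Integrating first in that variable and using the convexity of $\Omega$, we get

$$\iint_{\Omega\times\Omega}S\leqslant(J+1)\,2^k\operatorname{vol}(\Omega)\int_\Omega f\leqslant C\kappa.\tag{8}$$

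For $p\in G(z,2R)$, let $V_p=B(\varphi^{-1}(\bar p),r/4L)\subset\Omega$. If $u\in V_p$, then $\|\varphi(u)-p\|<r/2$, so $\sigma(\varphi(u))=p$. In particular, the balls $V_p$ are disjoint.

Suppose that $S(u,u')<\eta$ for some $(u,u')\in V_p\times V_{p'}$. Then no $\varphi(u_j)$ is a hole. Consecutive landmarks $\sigma(\varphi(u_j))$ are at distance at most

$$L|u-u'|/J+4r\leqslant h/2+4r\leqslant h,$$

so they are equal or adjacent. They form a walk from $p$ to $p'$, whence

$$D(p,p')\leqslant L|u-u'|+4rJ+2S(u,u')\leqslant Lg(p,p')+r/2+8\eta+2\eta.$$

The pair $(p,p')$ is therefore not long.

It follows that each long pair contributes at least $\eta\,\omega_k^2(r/4L)^{2k}$ to the integral (8), on disjoint sets. This proves the bound. □

### 3.4 From most pairs to all pairs

*Proof of Theorem 3.2.* Call a good landmark *typical* if it has fewer than $N/8$ short partners and fewer than $N/8$ long partners. The number $N$ is a constant multiple of $r^{-k}$, independent of $\kappa$. By Lemma 3.3 and Propositions 3.6 and 3.8, we can fix $\kappa$ so small that Lemma 3.4 holds and:

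1. at most $N/8$ landmarks of $P$ are bad or have at least $N/8$ short partners;
2. every set $G(z,R)$ contains at most $N/4$ landmarks that are not typical.

By (2) and Lemma 3.4, every $G(z,\eta)$ contains a typical landmark. Put $t=12L\eta$.

*Typical landmarks belong to $Q$.* Let $p$ be typical. More than $N/2$ elements of $G(\bar p,\eta)$ are not long partners of $p$. They are at $D$-distance at most $L\eta+11\eta\leqslant t$ from $p$.

*Distances between typical landmarks are correct.* Let $p,p'$ be typical. Since $|G(\bar p,\eta)|\geqslant N$, some $p''\in G(\bar p,\eta)$ is neither a short nor a long partner of either of them. Then $D(p,p'')\leqslant t$ and $|g(p'',p')-g(p,p')|\leqslant\eta$. The triangle inequality gives

$$\min(g(p,p')/L,R)-2t\leqslant D(p,p')\leqslant Lg(p,p')+2t.\tag{9}$$

*Every $q\in Q$ is within $D$-distance $t$ of a typical landmark.* The set $A=\{p\,;\,D(q,p)\leqslant t\}$ has at least $N/2$ elements. By (1), it contains a good landmark $p_0$ with fewer than $N/8$ short partners. Remove these partners and the bad landmarks from $A$. More than $N/4$ elements $p$ remain, and each satisfies

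$$\min(g(p_0,p)/L,R)\leqslant2t+2\eta\leqslant26L\eta<R/L.$$

They all lie in $G(\bar p_0,R)$, so one of them is typical by (2).

Finally, set $\pi(q)=\bar p$, where $p$ is typical with $D(q,p)\leqslant t$, taking $p=q$ when $q$ is typical. The image of $\pi$ is $\eta$-dense. By (9), the inequalities of Definition 3.1 hold with error $4t\leqslant\theta$. □

## 4 Applications to geometric inference

### 4.1 Homeomorphism type and homology

A $\theta$-model forgets everything below the scale $\theta\rho$, which may be far larger than $\tau$. It nevertheless retains the topology.

**Proposition 4.1.** *There is $\theta_0(k,L)>0$ such that two $(k,L,\tau,\rho)$-shapes with a common $\theta_0$-model are homeomorphic.*

*Proof.* See the Appendix. □

**Theorem 4.2 (Reconstruction).** *For all $k$ and $L$ there is $c>0$ with the following property. Let $\mu$ be an $a$-standard measure on a $(k,L,\tau,\rho)$-shape $K$. Let $\nu$ be a $c$-perturbation of $\mu$, for instance any measure satisfying (3). Then the space $(Q,D)$ computed from $\nu$ determines $K$ up to homeomorphism: it is a $\theta_0$-model of $K$, and every $(k,L,\tau,\rho)$-shape of which it is a $\theta_0$-model is homeomorphic to $K$.*

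*In particular, two such shapes are homeomorphic if they carry $a$-standard measures with*
$$\mathrm W_2(\mu,\mu')\leqslant c^2\tau\,(a\tau\rho^{k-1})^{1/2}.$$

*Proof.* Apply Theorem 3.2 with $\theta=\theta_0$, and then Proposition 4.1. For the last statement, $\nu=\mu'$ is a $c$-perturbation of both measures. □

The homology of $K$ can be read directly from the model. Let $\operatorname{Rips}(Q,t)$ be the complex of subsets of $Q$ with $D$-diameter at most $t$.

**Proposition 4.3.** *There are $\theta_1,C_1>0$, depending only on $k$ and $L$, such that for every $\theta$-model $(Q,D)$ of $K$ with $\theta\leqslant\theta_1$ and every $j\leqslant k$,*
$$H_j(K)\cong\operatorname{Im}\big(H_j(\operatorname{Rips}(Q,5L\theta\rho))\to H_j(\operatorname{Rips}(Q,C_1\theta\rho))\big).$$

*Proof.* This is a standard argument in the spirit of [23, 10]. It is given in the Appendix. □

For fixed $k$ and $L$, the Betti numbers of $K$ are thus computable in polynomial time up to the threshold (2).

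### 4.2 Diffeomorphic reconstruction

We use the following result of Fefferman, Ivanov, Kurylev, Lassas and Narayanan [16, Corollary 1.10 of the arXiv version].

> Let $M$ be a compact Riemannian $k$-manifold with $|\mathrm{sec}|\leqslant\Lambda$. Let $0<\delta<\delta_0(k,\Lambda)$ and $r_0=(\delta/\Lambda)^{1/3}$, and assume that the injectivity radius exceeds $2r_0$. Suppose that a function $\tilde d\geqslant0$ on pairs of points of a finite $\delta$-net satisfies $|\tilde d-d_M|\leqslant\delta$ when $d_M<r_0$, and $\tilde d>r_0-\delta$ otherwise. Then from $\tilde d$ one can effectively construct a Riemannian manifold admitting a diffeomorphism onto $M$ with bi-Lipschitz constant $1+C(k)\Lambda^{1/3}\delta^{2/3}$.

**Theorem 4.4.** *For all $k$ and $\xi>0$ there is $c>0$ with the following property. Let $K\subset\mathbb R^d$ be a smooth closed connected $k$-manifold with reach at least $\tau$, with $|\mathrm{sec}|\leqslant\rho^{-2}$, and with injectivity radius at least $\rho\geqslant\tau$. From any $c$-perturbation of an $a$-standard measure on $K$, one can construct a Riemannian manifold admitting a $(1+\xi)$-bi-Lipschitz diffeomorphism onto $K$.*

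*Proof.* Take $\rho=1$, and let $t\leqslant1/10$ be small. By Rauch's comparison theorem, the singular values of $d\exp_z$ on $B(0,4t)$ lie in $[1-3t^2,1+3t^2]$. Minimizing geodesics between points of $B_g(z,2t)$ stay in $B_g(z,4t)$. Hence $\varphi_z(u)=\exp_z(u/(1-3t^2))$ satisfies (B) at scale $t$ with $L=1+7t^2$. The arcsine bound of §2.1 gives (A) at scale $t\tau$ with the same $L$. So $K$ is a $(k,L,t\tau,t)$-shape.

A $c$-perturbation for the original parameters is a $ct^{-k}$-perturbation for the new ones. For small $c$, Theorem 3.2 therefore provides a $t^2$-model. Its additive error is $t^3$, and $R\geqslant t/11$.

Put $r_0=t/20$ and $\delta=2t^3$. Writing $g=g(\pi q,\pi q')$ and $D=D(q,q')$, we have

$$|D-g|\leqslant7t^2r_0+t^3<\delta\ \text{ if }g<r_0,\qquad D\geqslant r_0/L-t^3>r_0-\delta\ \text{ otherwise.}$$

These inequalities are strict, so we may perturb $\pi$ to make it injective. The quoted result then applies with $\Lambda=\delta/r_0^3=16000$, and gives a bi-Lipschitz constant $1+O(t^2)$. It remains to choose $t$ small in terms of $k$ and $\xi$. □

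Every smooth closed submanifold of reach at least $2\tau$ satisfies the curvature and injectivity bounds with $\rho=\tau$ [1]. So Theorem 4.4 covers the regime (1) with no additional intrinsic assumption. In that regime one could also denoise first and then apply a classical reconstruction method. When $\rho\gg\tau$, the data may contain many dense false pieces and many gaps wider than the reach.

### 4.3 Reconstruction from corrupted samples

**Corollary 4.5.** *Draw $n$ independent points from $\mu$. Let an adversary who sees them move each point by at most $c\tau$, and then replace at most $c\,a\tau\rho^{k-1}n$ of them by arbitrary points. With probability at least $1-2^km^{-1}e^{-nm/2}$, where $m\asymp a\tau^k$ is the mass parameter of §3.1, the conclusions of Theorems 3.2, 4.2 and 4.4 hold for the resulting empirical measure.*

*Proof.* It suffices to check (5) for the empirical measure of the clean sample. A maximal $s/2$-separated subset of $K$ has at most $4^k/(as^k)\leqslant2^k/m$ points. The closed ball of radius $s/2$ around each of them has $\mu$-mass at least $4m$. By Chernoff's bound, its empirical mass is below $2m$ with probability at most $e^{-nm/2}$. Every ball $\overline B(x,s)$ with $x\in K$ contains one of these balls. □

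## 5 Optimality

If a measure $\mu_1$ on $K_1$ is an admissible perturbation of a measure $\mu_0$ on $K_0$, then no method can decide from $\nu=\mu_1$ which shape produced the data. We construct such pairs.

### 5.1 The cost of a cut

**Proposition 5.1.** *For every $k$ there are $c_k,C_k>0$ such that the following holds whenever $\tau\leqslant\rho$ and $a\leqslant c_k\rho^{-k}$. There are $(k,2,\tau,\rho)$-shapes $K_0,K_1\subset\mathbb R^{2k}$, intrinsically flat and of reach at least $\tau$, with one and two components respectively. They carry $a$-standard measures that differ by moving a mass $C_ka\tau\rho^{k-1}$ by at most $5\tau$. In particular,*
$$\mathrm W_2(\mu_0,\mu_1)\leqslant5\tau\,(C_ka\tau\rho^{k-1})^{1/2}.$$

*Proof.* Let $\ell\geqslant3\rho$. In the plane, let $\Gamma_0$ bound the $\tau$-offset of the segment $[-\ell,\ell]$ of the first axis. Let $\Gamma_1$ bound the $\tau$-offset of $[-\ell,-2\tau]\cup[2\tau,\ell]$. Put $K_i=\Gamma_i\times(\rho S^1)^{k-1}$.

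Both sets have reach at least $\tau$, which gives (A). Their components are products of circles of length at least $4\rho$, which gives (B) with isometric charts.

The curves coincide outside the strip $|x_1|\leqslant2\tau$. Inside it, their lengths are $8\tau$ and $2\pi\tau$. Let $\mu_0$ be uniform on $K_0$, whose volume is $V=(4\ell+2\pi\tau)(2\pi\rho)^{k-1}$. Obtain $\mu_1$ by spreading the mass of the strip uniformly over the corresponding part of $K_1$, moving only the planar coordinate.

Both densities are at least $1/V$, so both measures are $(\omega_k/V)$-standard. Choose $\ell$ so that $\omega_k/V=a$. The mass moved is $8\tau(2\pi\rho)^{k-1}/V=C_ka\tau\rho^{k-1}$, and it travels at most $5\tau$. □

### 5.2 No invariant survives the threshold

In this paragraph, $c$ and $C$ denote constants that may depend on the manifolds but not on the scale.

**Lemma 5.2.** *Let $M_0,M_1$ be closed Riemannian $k$-manifolds. Let $Z_i\subset M_i$ be closed sets meeting every component, whose $t$-neighborhoods have volume $O(t^j)$ for some $j\geqslant1$. Suppose that a diffeomorphism $\Phi:M_1\setminus Z_1\to M_0\setminus Z_0$ satisfies*
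$$\|d\Phi\|,\ \|d\Phi^{-1}\|\leqslant A,\qquad\|\nabla d\Phi\|\leqslant A/\operatorname{dist}(\cdot,Z_1).$$
*Then there are $L,\rho,a,C$ such that, for all small $\tau$, the two manifolds embed smoothly in a common Euclidean space as $(k,L,\tau,\rho)$-shapes of reach at least $\tau$. These shapes carry $a$-standard measures that differ by moving a mass at most $C\tau^j$ by at most $C\tau$.*

*Proof.* Fix a smooth $\chi:\mathbb R^k\to[0,1]$, equal to $1$ on $B(0,2)$ and supported in $B(0,3)$. For small $t$ and $z\in M_i$, define $E_z:M_i\to\mathbb R^{k+1}$ by

$$E_z(x)=t\,\chi(u)\,(1,u),\qquad u=\exp_z^{-1}(x)/t,$$

extended by zero. Then $\|E_z\|\leqslant Ct$, $\|dE_z\|\leqslant C$ and $\|\nabla dE_z\|\leqslant C/t$. If $\operatorname{dist}(x,z)\leqslant t$, then for every $y$,

$$\|E_z(x)-E_z(y)\|\geqslant c\min(\operatorname{dist}(x,y),t).\tag{10}$$

Indeed, if $E_z(y)=0$ the first coordinates differ by $t$. Otherwise $y$ has a coordinate $u'$ with $|u'|<3$, and

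$$|u-u'|\leqslant|u-\chi(u')u'|+3(1-\chi(u'))\leqslant4\|E_z(x)-E_z(y)\|/t.$$

Take a maximal $t$-separated set in each $M_i$. In $M_0$, let $Y$ consist of its points at distance at least $5t$ from $Z_0$, and let $Y_0$ consist of the others. In $M_1$, let $Y_1$ consist of its points within $(6A+1)t$ of $Z_1$. Define

$$F_0=\big((E_z)_{z\in Y},\ (E_z)_{z\in Y_0},\ 0\big),\qquad F_1=\big((E_z\circ\Phi)_{z\in Y},\ 0,\ (E_z)_{z\in Y_1}\big),$$

where $E_z\circ\Phi$ is extended by zero on $Z_1$.

The distances $\operatorname{dist}(x,Z_1)$ and $\operatorname{dist}(\Phi x,Z_0)$ agree within a factor $A$, as one sees by mapping shortest paths to $Z_i$. Only boundedly many blocks are non-zero near any point. Hence

$$\|F_i\|\leqslant Ct,\qquad\|dF_i\|\leqslant C,\qquad\|\nabla dF_i\|\leqslant C/t.$$

We claim that also

$$\|F_i(x)-F_i(y)\|\geqslant c\min(\operatorname{dist}(x,y),t).\tag{11}$$

This follows directly from (10) for $F_0$, and for $F_1$ when $\operatorname{dist}(x,Z_1)\leqslant6At$. In the remaining case, $\Phi x$ is within $t$ of some $z\in Y$. If the block $E_z\circ\Phi$ vanishes at $y$, its values at $x$ and $y$ differ by at least $t$. Otherwise $\Phi x$ and $\Phi y$ lie in the convex ball of radius $3t$ around $z$. This ball misses $Z_0$, so $\Phi^{-1}$ is $A$-Lipschitz on it, and (10) applies again.

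Thus $F_i$ is a smooth embedding that distorts lengths by a factor independent of $t$. This gives (B) with fixed $L$ and $\rho$, and (11) gives (A) at a scale $ct$. The distance from $F_i(y)$ to the affine tangent space at $F_i(x)$ is at most

$$C\min(\operatorname{dist}(x,y)^2/t,\ t)\leqslant C\|F_i(x)-F_i(y)\|^2/t.$$

By Federer's criterion [15, Theorem 4.18], the reach is at least $ct$. Put $\tau=ct$.

Finally, let $y$ be uniformly distributed on $M_0$. Let $\mu_0$ and $\mu_1$ be the laws of $F_0(y)$ and $F_1(\Phi^{-1}y)$. They are $a$-standard for a fixed $a$, since the $F_i$ are uniformly Lipschitz and the density of $\Phi^{-1}y$ is bounded below. The two random points are always within $Ct$ of each other. They coincide unless $y$ is within $Ct$ of $Z_0$, which has probability $O(t^j)$. □

**Theorem 5.3.** *(i) Let $M_0,M_1$ be any two closed smooth $k$-manifolds. There are $L,\rho,a,C$ such that, for all small $\tau$, they embed in a common Euclidean space as smooth $(k,L,\tau,\rho)$-shapes of reach at least $\tau$. These shapes carry $a$-standard measures that differ on a mass at most $C\tau$ and satisfy $\mathrm W_2(\mu_0,\mu_1)\leqslant C\tau^{3/2}$.*

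*(ii) For $k=7$, the standard sphere and a Milnor exotic sphere admit such embeddings with mass $C\tau^k$ and $\mathrm W_2(\mu_0,\mu_1)\leqslant C\tau^{1+k/2}$.*

*Proof.* (i) Take smooth triangulations of $M_0$ and $M_1$, with $n_0$ and $n_1$ simplices of dimension $k$. Cut each $k$-simplex of $M_0$ into $n_1$ simplices, and each $k$-simplex of $M_1$ into $n_0$ simplices. The cuts need not match along faces. Let $Z_i$ be the union of the boundaries of the $n_0n_1$ pieces of $M_i$. Pair the pieces arbitrarily, and let $\Phi$ be affine on each piece in the coordinates of the triangulations. Lemma 5.2 applies with $j=1$.

(ii) A Milnor sphere [21] is obtained by gluing two copies of $\mathbb R^7$ along $x\mapsto f(x/|x|)/|x|$, for a diffeomorphism $f$ of $S^6$. The choice $f=\mathrm{id}$ gives the standard sphere. Let $Z_i$ be the origin of the second copy, and let $\Phi$ be the identity on the first copy. In the second copies, $\Phi$ reads $y\mapsto|y|f^{-1}(y/|y|)$. This map is homogeneous of degree one, so it satisfies the required bounds. Lemma 5.2 applies with $j=7$. □

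## 6 Discussion

The amount of corruption that topological inference can withstand is the mass of a cut through the shape. This can be far larger than the mass of a ball at the scale of the reach. Up to that level the homeomorphism type is determined, and beyond it no topological invariant of $k$-manifolds can be recovered in general.

The results have several limitations. The parameters $k,L,\tau,\rho,a$ are assumed known. The exponents are sharp, but the constants deteriorate with $k$, and $\theta_0$ comes from a compactness argument. The ambient dimension in Theorem 5.3 grows as $\tau$ decreases, although it does not in Proposition 5.1. For large $L$, we compute the metric and the homology efficiently, but we give no efficient procedure that outputs a manifold. When a manifold is produced, it is abstract and not embedded near the data.

It would be interesting to treat general compact sets, such as the unions of submanifolds considered in [9]. The comparison arguments of Propositions 3.6 and 3.7 use little about $K$, while Proposition 3.8 needs many well-spread paths. Is the threshold for a stratified set governed by the dimension of its smallest locally separating subset?

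## References

[1] E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo, and L. Wasserman. Estimating the reach of a manifold. *Electron. J. Stat.*, 13, 2019.

[2] E. Aamari and C. Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete Comput. Geom.*, 59, 2018.

[3] M. Balasubramanian and E. L. Schwartz. The Isomap algorithm and topological stability. *Science*, 295, 2002.

[4] A. J. Blumberg and M. Lesnick. Stability of 2-parameter persistent homology. *Found. Comput. Math.*, 24, 2024.

[5] J.-D. Boissonnat, A. Lieutier, and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.*, 3, 2019.

[6] M. Buchet, F. Chazal, S. Y. Oudot, and D. R. Sheehy. Efficient and robust persistent homology for measures. *Comput. Geom.*, 58, 2016.

[7] M. Buchet, T. K. Dey, J. Wang, and Y. Wang. Declutter and resample: towards parameter free denoising. In *Proc. 33rd Sympos. Comput. Geom.*, 2017.

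[8] F. Chazal, D. Cohen-Steiner, and A. Lieutier. A sampling theory for compact sets in Euclidean space. *Discrete Comput. Geom.*, 41, 2009.

[9] F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Geometric inference for measures based on distance functions. INRIA Research Report 6930, second version, 2010.

[10] F. Chazal and S. Y. Oudot. Towards persistence-based reconstruction in Euclidean spaces. In *Proc. 24th Sympos. Comput. Geom.*, 2008.

[11] J. Cheeger and T. H. Colding. Lower bounds on Ricci curvature and the almost rigidity of warped products. *Ann. of Math.*, 144, 1996.

[12] J. Cheeger and J. M. Kister. Counting topological manifolds. *Topology*, 9, 1970.

[13] H. Choi and S. Choi. Robust kernel Isomap. *Pattern Recognition*, 40, 2007.

[14] R. D. Edwards and R. C. Kirby. Deformations of spaces of imbeddings. *Ann. of Math.*, 93, 1971.

[15] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93, 1959.

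[16] C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas, and H. Narayanan. Reconstruction and interpolation of manifolds I: the geometric Whitney problem. *Found. Comput. Math.*, 20, 2020. arXiv:1508.00674.

[17] D. R. Fulkerson and G. C. Harding. Maximizing the minimum source-sink path subject to a budget constraint. *Math. Programming*, 13, 1977.

[18] V. Kapovitch. Perelman's stability theorem. In *Surveys in Differential Geometry XI*, 2007. arXiv:math/0703002.

[19] M. Kerber and B. Razanaparany. Topological inference for degree-Čech complexes. arXiv:2611.31505, 2026.

[20] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46, 1999.

[21] J. Milnor. On manifolds homeomorphic to the 7-sphere. *Ann. of Math.*, 64, 1956.

[22] P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 39, 2008.

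[23] P. Petersen. A finiteness theorem for metric spaces. *J. Differential Geom.*, 31, 1990.

[24] P. Roos Hoefgeest and L. Slot. Robustness of persistent topological features and minimum homological cuts. arXiv:2602.23154, 2026.

[25] T. L. Saidi, A. Hickok, and A. J. Blumberg. Recovering manifold structure using Ollivier–Ricci curvature. In *Proc. ICLR*, 2025.

[26] J. Taupin and F. Chazal. Fermat distance-to-measure: a robust measure-based metric. arXiv:2504.02381.

[27] J. B. Tenenbaum, V. de Silva, and J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science*, 290, 2000.

[28] S. Vishwanath, B. K. Sriperumbudur, K. Fukumizu, and S. Kuriki. Adversarially robust topological inference. arXiv:2206.01795.

## Appendix

We take $\rho=1$ in both proofs.

**Proof of Proposition 4.1.** We follow the gluing argument of Cheeger–Kister [12] and Perelman [18]. The charts are colored so that the number of gluing steps does not depend on the volume.

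We need the deformation lemma of Edwards–Kirby [14] and Siebenmann, in the form of [18, Lemma 4.7]. Let $W\Subset V\Subset U$ be bounded open subsets of $\mathbb R^k$. If an embedding $T:U\to\mathbb R^k$ is close enough to the inclusion, there is an embedding of $U$, as close to the inclusion as we wish, that equals $T$ on $W$ and the inclusion outside $V$. Extending it by the identity gives the following statement.

> $(*)$ Given $e,\zeta>0$, there is $\delta>0$ such that for every compact $E\subset\overline B(0,1)$, every embedding of the open $e$-neighborhood of $E$ that is $\delta$-close to the inclusion agrees on $E$ with an embedding $\mathbb R^k\to\mathbb R^k$ that is $\zeta$-close to the identity.

To see that $\delta$ is independent of $E$, replace $E$ by the union of the cubes meeting it in a fixed grid with cubes of diameter $e/2$, and replace $e$ by $e/2$. There are finitely many such unions.

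Let $(Q,D)$ be a $\theta$-model of $(K,g)$ and $(K',g')$, with maps $\pi$ and $\pi'$. We write $o(1)$ for quantities that tend to zero with $\theta$, uniformly for fixed $k$ and $L$.

*A coarse map.* For $x\in K$, choose $q$ with $g(x,\pi q)\leqslant\theta$, and put $f(x)=\pi'q$. Let $R_1=R/(2L)$. For small $\theta$, Definition 3.1 gives

$$g'(fx,fy)\leqslant L^2g(x,y)+4L^2\theta\quad\text{if }g(x,y)\leqslant R_1,$$

$$g(x,y)\leqslant L^2g'(fx,fy)+4L^2\theta\quad\text{if }g'(fx,fy)\leqslant R_1.\tag{12}$$

It also shows that $f(K)$ is $4L^2\theta$-dense in $K'$.

*Local embeddings.* Put $\ell=R_1/(10L^3)$. For $z\in K$, let $\psi_z$ be the chart of $K'$ at $f(z)$. The map $F=\psi_z^{-1}f\varphi_z$ is defined on $\overline B(0,4\ell)$, fixes $0$, and satisfies

$$L^{-3}|u-u'|-o(1)\leqslant|F(u)-F(u')|\leqslant L^3|u-u'|+o(1).$$

By the Arzelà–Ascoli argument, any sequence of such maps with $\theta\to0$ has a subsequence converging uniformly to an $L^3$-bi-Lipschitz map. Hence $F$ is $o(1)$-close to an $L^3$-bi-Lipschitz map $F_z:\overline B(0,4\ell)\to\mathbb R^k$. By invariance of domain, the image of $F_z$ contains the open $\ell/L^3$-neighborhood of $F_z(B(0,3\ell))$.

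*Gluing.* Take a maximal $\ell$-separated subset of $(K,g)$. By (B), it can be colored with $n=n(k,L)$ colors so that points of the same color are more than $4\ell$ apart. Let $U_j(t)$ be the union of the balls $B_g(z,t)$ over its points of color at most $j$. Put $e=\ell/(2n)$ and $t_j=2\ell-je$.

We construct continuous injections $f_j:U_j(t_j)\to K'$ that are $o(1)$-close to $f$, starting from the empty map $f_0$. Given $f_j$ and a point $z$ of color $j+1$, let $E$ be the preimage under $\varphi_z$ of the closure of $U_j(t_j-e/2)\cap B_g(z,2\ell)$.

The open $e/(2L)$-neighborhood of $E$ lies in $B(0,3\ell)$, and $\varphi_z$ maps it into $U_j(t_j)$. On this neighborhood, $\psi_z^{-1}f_j\varphi_z$ is $o(1)$-close to $F_z$. So $F_z^{-1}\psi_z^{-1}f_j\varphi_z$ is defined there, and is an embedding $o(1)$-close to the inclusion. Let $\Theta_z$ be given by $(*)$. Then

$$\psi_zF_z\Theta_z\varphi_z^{-1}:B_g(z,2\ell)\to K'$$

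is a continuous injection, $o(1)$-close to $f$, and it agrees with $f_j$ on $U_j(t_j-e/2)\cap B_g(z,2\ell)$.

The balls $B_g(z,2\ell)$ of color $j+1$ are disjoint. These maps and the restriction of $f_j$ to $U_j(t_j-e/2)$ therefore glue to a continuous map. Let $f_{j+1}$ be its restriction to $U_{j+1}(t_{j+1})$.

If $f_{j+1}(x)=f_{j+1}(y)$, then (12) gives $g(x,y)=o(1)<e/2$. So $x$ and $y$ both lie in $U_j(t_j-e/2)$, or both lie in one ball $B_g(z,2\ell)$ of color $j+1$. In either case $x=y$. This completes the induction.

Since $t_n>\ell$, the map $f_n$ is defined on all of $K$. Its image is compact, and it is open by invariance of domain. Being $o(1)$-dense for $g'$, the image meets every component of $K'$. Hence $f_n$ is a homeomorphism. □

**Proof of Proposition 4.3.** By (B), each ball $B_g(z,t)$ with $t\leqslant1$ contracts inside $B_g(z,Lt)$. Let $X_t$ be the $(k+1)$-skeleton of $\operatorname{Rips}(Q,t)$. Induction on skeleta gives two facts, with constants depending only on $k$ and $L$.

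- Sufficiently close maps from a finite complex of dimension at most $k$ to $K$ are homotopic.
- For small $t\geqslant\theta$, the map $\pi$ extends to a map $X_t\to K$ sending each simplex to a set of diameter $O(t)$. A map of this kind already given on a subcomplex extends in the same way.

Let $t=5L\theta$, and let $\alpha:X_t\to K$ be such an extension. The balls $B_g(\pi q,2\theta)$ cover $K$, and two of them can meet only if $D(q,q')\leqslant t$. Since $K$ has dimension $k$, this cover has a shrinking of multiplicity at most $k+1$. A subordinate partition of unity defines a map $\beta:K\to X_t$.

The map $\alpha\beta$ is $O(\theta)$-close to the identity. By the first fact, applied to singular cycles, it induces the identity on $H_j(K)$ for $j\leqslant k$.

For $x\in X_t$, the vertices of the simplices carrying $x$ and $\beta\alpha(x)$ have mutual $D$-distances at most $C_1\theta$, for a suitable $C_1\geqslant5L$. So the inclusion $i:X_t\to\operatorname{Rips}(Q,C_1\theta)$ is homotopic to $i\beta\alpha$, and $\operatorname{Im}i_*=\operatorname{Im}(i\beta)_*$.

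For small $\theta$, the map $\alpha$ extends to $X_{C_1\theta}$. Passing to $(k+1)$-skeleta does not change $H_j$ for $j\leqslant k$, so this extension induces a left inverse of $(i\beta)_*$. Therefore $\operatorname{Im}i_*\cong H_j(K)$. □
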